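# Nonconvex Homogeneous Optimization: a Midpoint Proof of the Characterization of Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower semicontinuous, positively homogeneous function $f$ of degree $p>0$ is minimized over a closed cone subject to $g=1$. Here $g$ is lower semicontinuous, positively homogeneous of degree $q>0$, and positive on the cone away from the origin. Flores-Bazán and Carrillo-Galvez showed that strong duality, the convexity of a certain planar set, and the sign condition $\mu_0(p-q)\ge0$ on the optimal value $\mu_0$ are equivalent, and they identified the dual solution in that case. We give a short, self-contained proof, in which necessity is a midpoint inequality and sufficiency is the derivative test for a convex function of one variable. The same argument shows that a zero duality gap already forces strong duality. We also prove that the published paraphrase of the sign condition through copositivity is valid for continuous $g$, and show that it can fail when $g$ is only lower semicontinuous.

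*Keywords:* Nonconvex optimization, homogeneous functions, strong duality, hidden convexity, copositivity.

*2020 Mathematics Subject Classification:* 90C26, 90C46, 49N15.

## 1. Introduction

The subject of this note is the problem

$$\mu_0:=\inf\{f(x):\ g(x)=1,\ x\in C\}, \tag{1}$$

together with its Lagrangian dual

$$\nu:=\sup_{\lambda\in\mathbb R}\ \inf_{x\in C}\{f(x)+\lambda(g(x)-1)\}. \tag{2}$$

The closed cone $C\subseteq\mathbb R^n$ may be nonconvex. The functions $f$ and $g$ are lower semicontinuous and positively homogeneous on $C$, of degrees $p>0$ and $q>0$, and $g>0$ on $C\setminus\{0\}$.

The main result of Flores-Bazán and Carrillo-Galvez [2, Theorem 3.4] is the equivalence of three properties: strong duality, the convexity of the closure of $(g-1,f)(C)+\mathbb R_+(0,1)$, and a list of three cases which amounts to $\mu_0(p-q)\ge0$. When they hold, $-\frac pq\mu_0$ is the only solution of (2). Two of the models in [2] illustrate the statement.

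**Model 1: Standard quadratic optimization.** Take $f(x)=\frac12x^\top Ax$ and $g(x)=e^\top x$, with $g$ positive on $C\setminus\{0\}$. Since $p=2>q=1$, strong duality holds exactly when $A$ is copositive on $C$. For pointed convex cones this case was treated earlier in [1].

**Model 2: Tensor eigenvalues.** Take $f(x)=\mathcal Ax^m$, for a symmetric tensor $\mathcal A$ of order $m$, and $g(x)=\|x\|_k^m$. Since $p=q$, strong duality always holds.

The only proof of the general theorem known to us is the one in [2]. It first computes the optimal value function, whose epigraph is the planar set above, and this links convexity to the sign condition. To reach strong duality, it describes in three cases the closed conic hull of a translate of that epigraph and determines when this hull is convex [2, (12) and (13)]. It then applies, in both directions, the general characterization of nonconvex strong duality in [3, Theorem 4.2]. That characterization also supplies the dual solution.

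We keep the first step, which is due to [2] and is proved again below, and we dispense with the conic hull and with [3]. The observation is that the multiplier cancels when the Lagrangian on the level $g=0$ is added to the Lagrangian on the level $g=2$. A zero duality gap therefore gives

$$2\mu_0\le 2^{p/q}\mu_0,$$

which is the sign condition. Convexity of the planar set gives the same inequality through a midpoint. In the other direction, a single derivative yields strong duality, the dual solution and its uniqueness at once.

The underlying principles are classical. Multipliers correspond to supporting lines of the value function [4, 6], and convex combinations of image points bound the dual value from above [5]. For functions of degree one, the Lagrangian is also evaluated at the origin and along rays in [7]. No result from these works is needed in our proofs.

Section 2 fixes the notation, and Section 3 proves the theorem. Section 4 deals with the copositivity wording that accompanies the signs of $\mu_0$ in [2], which needs an additional hypothesis such as the continuity of $g$.

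## 2. Notation and basic definitions

We write $\mathbb R_+:=[0,+\infty[$, $\overline M$ for the closure of a set $M$, and $\|\cdot\|$ for the Euclidean norm. A set $C$ is a cone if $tC\subseteq C$ for all $t\ge0$. To problem (1) we attach

$$K:=\{x\in C:\ g(x)=1\},\qquad S:=\{x\in C:\ \|x\|=1\},$$

$$\theta(\lambda):=\inf_{x\in C}\{f(x)+\lambda(g(x)-1)\},\qquad F:=(g-1,f),\qquad \mathcal F:=F(C)+\mathbb R_+(0,1).$$

The *duality gap is zero* if $\nu=\mu_0$. *Strong duality* holds if, in addition, the supremum $\nu=\sup\theta$ is attained. The function $f$ is *copositive* on $C$ if $f\ge0$ on $C$, and *strictly copositive* on $C$ if $f>0$ on $C\setminus\{0\}$.

## 3. Formulation of the problem: strong duality through a midpoint inequality

Our hypotheses are those of [2].

**Assumption (A).** The cone $C\subseteq\mathbb R^n$ is closed, $K\neq\emptyset$, $p,q>0$, and $f,g:\mathbb R^n\to\mathbb R$ are lower semicontinuous functions with

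(i) $f(tx)=t^pf(x)$ for $t>0$ and $x\in C$;

(ii) $g(tx)=t^qg(x)$ for $t>0$ and $x\in C$;

(iii) $g>0$ on $C\setminus\{0\}$.

Taking $x=0$ and $t=2$ gives $f(0)=g(0)=0$. Put $r:=p/q$. The next proposition reduces everything to one real variable (compare [2, Remark 3.1(b) and Proposition 3.3]).

**Proposition 3.1.** *Under Assumption* (A), *$\mu_0$ is finite. Moreover, with $h(s):=\mu_0s^r$ for $s\ge0$,*

$$\theta(\lambda)=\inf_{s\ge0}\{h(s)+\lambda(s-1)\}\qquad(\lambda\in\mathbb R), \tag{3}$$

$$\overline{\mathcal F}=\{(s-1,v):\ s\ge0,\ v\ge h(s)\}. \tag{4}$$

**Proof.** Since $K=\{g(u)^{-1/q}u:\ u\in S\}$, we have

$$\mu_0=\inf_{u\in S}\frac{f(u)}{g(u)^r}. \tag{5}$$

On the nonempty compact set $S$, the function $f$ attains a minimum and $g$ attains a positive minimum. Hence $\mu_0$ is finite.

For $s\ge0$, the level set $\{x\in C:\ g(x)=s\}$ equals $s^{1/q}K$, so the infimum of $f$ on it is $h(s)$. These level sets cover $C$, which gives (3). It also follows that the closed set on the right of (4) contains $\mathcal F$, and that each of its points with $v>h(s)$ lies in $\mathcal F$. This gives (4). □

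We can now prove [2, Theorem 3.4]. Assertion (d) is an addition to the original statement.

**Theorem 3.2.** *Under Assumption* (A), *the following are equivalent:*

(a) *strong duality holds;*

(b) *$\overline{F(C)+\mathbb R_+(0,1)}$ is convex;*

(c) *$\mu_0(p-q)\ge0$, that is, exactly one of the following occurs:*

- (c1) $\mu_0=0$;
- (c2) $\mu_0>0$ *and* $p\ge q$;
- (c3) $\mu_0<0$ *and* $q\ge p$;

(d) *the duality gap is zero.*

*When these conditions hold, $-\frac pq\mu_0$ is the only solution of* (2), *and*

$$\mu_0=\inf_{x\in C}\Big\{f(x)-\frac pq\,\mu_0\,(g(x)-1)\Big\}. \tag{6}$$

**Proof.** As $2^r-2$ has the sign of $p-q$, condition (c) says that

$$2\mu_0\le h(2). \tag{7}$$

(a)⇒(d) holds by definition.

(d)⇒(c): Taking $s=0$ and $s=2$ in (3) gives $\theta(\lambda)\le-\lambda$ and $\theta(\lambda)\le h(2)+\lambda$. Adding, we get $2\theta(\lambda)\le h(2)$ for every $\lambda$. Thus $2\mu_0=2\nu\le h(2)$, which is (7).

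(b)⇒(c): By (4), $\overline{\mathcal F}$ contains $(-1,0)$ and $(1,h(2))$. It therefore contains their midpoint $(0,h(2)/2)$, and by (4) again this is (7).

(c)⇒(a) and (b): The function $h$ is continuous on $\mathbb R_+$, and $h''(s)=\mu_0r(r-1)s^{r-2}\ge0$ for $s>0$. So $h$ is convex, and (4) gives (b).

At $s=1$, the convex function $s\mapsto h(s)+\lambda(s-1)$ has value $\mu_0$ and derivative $r\mu_0+\lambda$. By (3), $\theta(\lambda)\le\mu_0$, with equality exactly when $s=1$ minimizes this function, that is, exactly when $\lambda=-r\mu_0$. This proves (a), the uniqueness of the dual solution, and (6). □

**Remark 3.3.** Finite dimension, closedness of $C$ and lower semicontinuity were used only to show that $\mu_0$ is finite. Theorem 3.2 is thus valid for a cone $C$ in any real vector space and any $f,g:C\to\mathbb R$ satisfying (i)–(iii) with $p,q>0$, provided that $\mu_0\in\mathbb R$.

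Formula (3) also gives the dual value in the remaining cases.

**Corollary 3.4.** *Let Assumption* (A) *hold.*

(a) *If $\mu_0>0$ and $p<q$, then $\nu=0$, and $0$ is the only solution of* (2).

(b) *If $\mu_0<0$ and $p>q$, then $\nu=-\infty$.*

**Proof.** (a): For $\lambda\ge0$, the expression in (3) increases with $s$, so $\theta(\lambda)=-\lambda$. For $\lambda<0$, it tends to $-\infty$ as $s\to+\infty$, because $r<1$.

(b): Now $r>1$ and $\mu_0<0$, so the expression tends to $-\infty$ for every $\lambda$. □

## 4. The sign of the optimal value and copositivity

In [2, Theorem 3.4], each of the cases (c1)–(c3) is described both by the sign of $\mu_0$ and by a copositivity property. The second description reads:

- (c1′) $f$ is copositive, but not strictly copositive, on $C$;
- (c2′) $f$ is strictly copositive on $C$, and $p\ge q$;
- (c3′) $f$ is not copositive on $C$, and $q\ge p$.

Let (c′) be the assertion that one of these holds. We determine exactly when it can replace (c).

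**Proposition 4.1.** *Let Assumption* (A) *hold.*

(a) *Unless $f$ is strictly copositive on $C$ and $\mu_0=0$, conditions* (c1), (c2), (c3) *are respectively equivalent to* (c1′), (c2′), (c3′).

(b) *This exceptional situation does not occur if $g$ is bounded on $S$, in particular if $g$ is continuous.*

(c) *In the exceptional situation, all the conditions of Theorem* 3.2 *hold, whereas* (c′) *holds if and only if $p\ge q$.*

**Proof.** (a): By (5) and homogeneity, $\mu_0\ge0$ if and only if $f$ is copositive, and $\mu_0>0$ implies that $f$ is strictly copositive. Outside the exceptional situation, strict copositivity in turn implies $\mu_0>0$. The three equivalences follow.

(b): If $f$ is strictly copositive, then (5) gives $\mu_0\ge(\min_Sf)/(\sup_Sg)^r>0$.

(c): Here (c1) holds, while strict copositivity excludes (c1′) and (c3′). □

The exceptional situation is compatible with Assumption (A).

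**Example 4.2.** Let $C=\mathbb R^2$, $f(x)=\|x\|$, and

$$g(x)=\begin{cases}\|x\|^3/|x_2|&\text{if }x_2\ne0,\\ \|x\|^2&\text{if }x_2=0.\end{cases}$$

The function $g$ is continuous off the axis $x_2=0$. It also satisfies $g\ge\|\cdot\|^2$, with equality on that axis, so it is lower semicontinuous. Thus Assumption (A) holds with $p=1$ and $q=2$.

For $u\in S$ with $u_2\ne0$, the quotient in (5) equals $|u_2|^{1/2}$. Since $f\ge0$, we get $\mu_0=0=\theta(0)$, and strong duality holds. However, $f$ is strictly copositive and $p<q$, so (c′) fails.

Under Assumption (A) alone, the three cases of [2, Theorem 3.4] must therefore be read through the sign of $\mu_0$. This is the reading used in the proof given in [2], and it is the one stated in Theorem 3.2.

## 5. Conclusions

Under Assumption (A), comparing the three levels $g=0,1,2$ decides strong duality, zero duality gap and hidden convexity for problem (1). When these hold, one derivative identifies the multiplier. The sign condition can be expressed through copositivity whenever $g$ is bounded on the unit vectors of $C$, which covers all four models of [2].
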